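\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{fact}[theorem]{Fact}
\newcommand\B{\mathsf B}

\title{Shallow Parallel Search Trees Without Packings, and Vertex Cover
  in Constant Time with Work $O(n+m+1.27^k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Bannach, Skambath, and Tantau gave trade-offs between the time and the
  work of parallel parameterized algorithms. For vertex cover, the
  parameter dependence of their work is doubly exponential in constant
  time, $2^k$ in polylogarithmic time, and $1.2738^k$ in time
  $O(\log n+k^{4.5})$. We improve all of these bounds at once: given
  adjacency arrays and degrees, a deterministic \textsc{crcw-pram} solves
  the problem in constant time with work $O(n+m+1.27^k)$. We also remove
  the packing hypothesis from their theorem on shallow search trees. For
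  every branching rule that grows a set of at most $k$ vertices and has
  branching number $\xi$, we evaluate the search tree in
  $O(\log n\log k)$ rounds of calls to the rule, with $O(\xi^k)$ times the
  work of one call. For $k^2\le n\le k^{O(1)}$, this number of rounds is
  optimal among deterministic black-box simulations.
\end{abstract}

\section{Introduction}

A parallel algorithm for a fixed-parameter tractable problem is judged by
its \emph{time} with unboundedly many processors and by its \emph{work,}
the total number of steps it executes. It has been known for some time that
problems like $p$-\textsc{vertex-cover} (does a graph with $n$ vertices and
$m$ edges have a vertex cover of size at most~$k$?) can be solved in
constant time if the work may depend arbitrarily on~$k$~\cite{BST15}.
Bannach, Skambath, and Tantau~\cite{BST19} asked how fast one can be when
the work must stay close to that of good sequential search trees.

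Their main tool is the \emph{shallow search tree,} which branches on many
disjoint structures simultaneously. It solves vertex cover in time
$O(\log k\log^3 n)$ with work $O(2^kn)$ \cite[Theorem~3.2]{BST19}. It
extends to other branching rules, provided that a packing of branching
structures proportional to the remaining budget is always found
\cite[Theorem~3.5]{BST19}. For the better vertex cover rules they obtain
only times that are at least linear in~$k$, and the trade-off in
Table~\ref{tab:results} results. We show that a single algorithm improves
on all of its rows.

\begin{table}[t]
  \caption{Parallel algorithms for $p$-\textsc{vertex-cover}. The first
    seven rows are those of \cite[Table~1]{BST19}. Since instances with
    $m>kn$ can be rejected at once, our term $n+m$ is $O(kn)$.}
  \label{tab:results}
  \centering
  \begin{tabular}{l@{\qquad}l}
    \toprule
    Work & Parallel time\\\midrule
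    $O(kn+2^{2^k+k})$ & $O(1)$\\
    $O(kn+2^{k^2}k^2)$ & $O(\log n)$\\
    $O(kn+3^kk^2)$ & $O(\log n+\log^2k)$\\
    $O(kn+2^k)$ & $O(\log n+\log^4k)$\\
    $O(kn+1.6181^k)$ & $O(\log n+k\log k)$\\
    $O(kn+1.4656^k)$ & $O(\log n+k\log k)$\\
    $O(kn+1.2738^k)$ & $O(\log n+k^{4.5})$\\\midrule
    $O(n+m+1.27^k)$ & $O(1)$\quad(Theorem~\ref{thm:main})\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph*{Our Contributions.}
Our first result makes search trees shallow without any packing
(Theorem~\ref{thm:general}). Let $\B$ be a rule that grows a set of at most
$k$ vertices, has branching number~$\xi$, and needs time $T_\B$ and work
$W_\B$, where $n\le W_\B\le2^{O(n)}$. We evaluate its search tree with work
$O(\xi^kW_\B)$, which is the usual sequential bound, in time
$O(\log k\log n\,(T_\B+\log n))$. The time bound in~\cite{BST19} is
$O(\log k\,(T_\B+\log^4n))$. It needs the packing hypothesis, and the work
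bound there needs $W_\B=\Omega(n^3)$. Our time is no larger when
$T_\B=O(\log^3n)$. For slower rules it is larger by at most a factor of
$\log n$, and deterministic black-box simulations cannot avoid this factor
when $k^2\le n\le k^{O(1)}$ (Theorem~\ref{thm:lower}).

Our main result is the last row of Table~\ref{tab:results}
(Theorem~\ref{thm:main}). It holds on a deterministic \textsc{crcw-pram}
when the graph is given by adjacency arrays and degrees. It has two
ingredients. The first is that in a graph of degree at most~14 there is a
branching step of base less than $1.27$ within constant distance of
\emph{every} vertex. The second is a constant-time reduction to
$2^{\varepsilon k}$ instances of bounded degree and size $O(k)$. Together
they allow $\Omega(k)$ branching steps to be made at once until the
instance is small enough for brute force. The hidden constants are very
large, and we make no claim of practicality.

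\paragraph*{Related Work.}
We know of no earlier algorithm for vertex cover with polylogarithmic time
and a base below~$2$. Parallel kernels for the problem are studied
in~\cite{BT18}. General parallel backtracking~\cite{KZ93} takes time at
least the depth of the tree.

Sequentially, the base $1.2738$ of Chen, Kanj, and Xia~\cite{CKX10} was
lowered to $1.25284$ by Harris and Narayanaswamy~\cite{HN24}, and to
$1.25281$ with randomization~\cite{CGHMZ25}. Two recent preprints announce
subexponential algorithms for 3-\textsc{sat}~\cite{Cla26,Ope26}, which
imply sequential time $2^{o(k)}n^{O(1)}$ for vertex cover~\cite{KPSXZ26}.
Our algorithm is therefore not work-optimal. We are not aware of a
polylogarithmic-time implementation of any of these algorithms, and our
proofs do not depend on them.

Our branching steps are assembled from known parts: surplus reductions and
folding~\cite{CKX10,LNRRS14}, branching on critical sets and on nested
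neighborhoods as in~\cite{HN24}, and the confining sets of Xiao and
Nagamochi~\cite{XN13}. Our measure combines degree weights~\cite{FGK09}
with the idea from~\cite{HN24} of tracking the excess of $k$ over the
\textsc{lp} bound. The new point is that the analysis is entirely local and
needs no linear program. Further tools are credited where they are used.

\paragraph*{Organization of This Paper.}
Section~\ref{sec:trees} treats arbitrary branching rules.
Sections~\ref{sec:local} and~\ref{sec:kernel} provide the two ingredients
for vertex cover, and Section~\ref{sec:main} combines them.

\section{Preliminaries}

We use deterministic priority \textsc{crcw-pram}s with the usual arithmetic
and shift instructions. Words are long enough to address the processors and
the memory; for vertex cover they have $O(k+\log n)$ bits. An input graph
is given by its degrees and its adjacency arrays, stored consecutively,
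where each entry names both endpoints of its edge. Logarithms are binary
and $k\ge2$.

\begin{fact}\label{fact:compact}
  Suppose that $M$ cells of an array of length $N$ are marked.
  \begin{enumerate}
  \item Given $r$, in constant time and with work $O(N)+r^{O(1)}$ one can
    move them to an array of length $r^{O(1)}$ or correctly report that
    $M>r$ \textup{\cite{Rag93}}.
  \item One can move them to an array of length at most $2M$ in time
    $O(\log\log N)$ with work $O(N)$, or, for any fixed $\varepsilon>0$, in
    constant time with work $O(N^{1+\varepsilon})$ \textup{\cite{GZ95}}.
  \end{enumerate}
\end{fact}

For $1\le b\le n$, a set of at most $b$ out of $n$ elements has a
\emph{code} of at most $b\log(8n/b)$ bits: sort the elements, divide them
by $\lceil n/b\rceil$, and write the increments of the quotients in unary
and the remainders in binary. Decoding only requires prefix sums.

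Call a function with inputs and outputs of length $k^{O(1)}$ \emph{light}
if a Turing machine computes each output bit in time $k^{O(1)}$ and,
simultaneously, work space $\log^{O(1)}k$. Compositions of a constant
number of light functions are light. The next lemma is Nepomnja\v
s\v ci\u\i's argument~\cite{Nep70}.

\begin{lemma}\label{lem:light}
  Light functions can be computed in constant time with work $2^{o(k)}$.
\end{lemma}
\begin{proof}
  Configurations have $s=\log^{O(1)}k$ bits. Tabulate the one-step
  relation and let $q=\lceil\sqrt k\rceil$. The table for $q^{i+1}$ steps
  is obtained from the table for $q^i$ steps in constant time by testing
  all $2^{(q+1)s}=2^{o(k)}$ sequences of $q+1$ configurations. A constant
  number of repetitions covers the whole computation. \qed
\end{proof}

Consider a synchronous algorithm on a graph of size $k^{O(1)}$ and degree
at most~$\Delta$ in which, for $r$ rounds, each vertex computes a label of
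$O(\log k)$ bits from its own label and those of its neighbors by a light
function. The result is light if $(\Delta+1)^r=k^{O(1)}$, since each label
can be evaluated recursively (compare~\cite{PR07}). We apply this to the
coloring algorithm of~\cite{GPS88}, which takes $O(\log^*k)$ rounds on
graphs of constant degree, and to a power of the graph.

\begin{fact}\label{fact:color}
  For fixed $\Delta$ and $\ell$, a light function colors graphs of size
  $k^{O(1)}$ and degree at most $\Delta$ with $O(1)$ colors so that distinct
  vertices of the same color have distance more than~$\ell$.
\end{fact}

\section{Shallow Search Trees for Arbitrary Branching Rules}\label{sec:trees}

The following notion includes the rules $\B_1$ of~\cite{BST19} that have a
bounded branching number. It assumes nothing about how the rule chooses
where to branch.

\begin{definition}
  A \emph{growing rule of base $\xi>1$} is an algorithm $\B$ that receives
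  a graph with vertex set $V$, a number $k\le n=|V|$, and any set
  $P\subseteq V$ with $|P|\le k$. It answers ``yes,'' answers ``no,'' or
  outputs sets $P_1,\dots,P_\ell$ with $P\subsetneq P_i\subseteq V$,
  $|P_i|\le k$, and $\sum_i\xi^{-|P_i\setminus P|}\le1$. Its search tree
  has root $\emptyset$ and \emph{accepts} if some node answers ``yes.''
\end{definition}

Sets are written as bit vectors. Let $T_\B$ and $W_\B$ bound the time and
work of a call on any~$P$, where $n\le W_\B\le2^{O(n)}$. By induction,
every antichain $F$ of the tree satisfies
\begin{equation}\label{eq:kraft}
  \textstyle\sum_{P\in F}\xi^{-|P|}\le1 .
\end{equation}
In particular, at most $\xi^j$ nodes have size~$j$, and a sequential
traversal has work $O(\xi^kW_\B)$. A \emph{round} is a batch of simultaneous
calls to~$\B$.

\subsection{Speculative Parallel Search Trees}

We cannot foresee which vertices the rule will add below a node~$P$, but we
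can call it on \emph{all} small extensions of $P$ and find out afterwards
which calls were relevant. This is affordable high up in the tree, where
there are few nodes. If the lookahead shrinks with the remaining budget,
the wasted work forms a geometric series.

\begin{theorem}\label{thm:general}
  Fix $\xi>1$ and $\varepsilon>0$. For every growing rule $\B$ of base
  $\xi$, one can decide whether its search tree accepts
  \begin{enumerate}
  \item in $O(\log n\log k)$ rounds with work $O(\xi^kW_\B)$, and
  \item in $O(\log(2n/k))$ rounds with work $O((\xi+\varepsilon)^kW_\B)$,
  \end{enumerate}
  where each round takes time $O(T_\B+\log n)$.
\end{theorem}
\begin{proof}
  We maintain a number $j$ and an antichain $F$ of nodes of size at
  least~$j$ such that the tree accepts exactly if the subtree of some
  member of $F$ does. Initially $j=0$ and $F=\{\emptyset\}$. A round with
  lookahead $b\le k-j$ does the following for each $P\in F$ with
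  $|P|\le j+b$.
  \begin{enumerate}
  \item List all supersets of $P$ of size at most $j+b$, without
    repetitions, and call $\B$ on each of them.
  \item Draw an arc from each listed set to its listed children. Find the
    sets reachable from $P$ by repeated squaring.
  \item Accept if a reachable set answers ``yes.'' Otherwise replace $P$
    by those children of reachable sets that have size more than $j+b$.
  \end{enumerate}
  Then we compact $F$ with linear work (Fact~\ref{fact:compact}) and
  increase $j$ by $b+1$. We reject once $j>k$. Equal sets have equal
  subtrees, and each new member of $F$ is the first node on its path whose
  size exceeds $j+b$. So the invariant is preserved.

  Let $Q=(8n/b)^b$, with $Q=1$ for $b=0$. Using codes in the first step,
  we process one $P$ in time $O(T_\B+\log n)$ with work $O(Q^cW_\B)$ for an
  absolute constant~$c$; note that $Q\ge n$ if $b\ge1$. By
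  \eqref{eq:kraft}, at most $\xi^{j+b}$ nodes are processed, so the round
  has work $O(\xi^{j+b}Q^cW_\B)$. The other members of $F$ are kept as
  pointers, together with their sizes. Since $|F|\le\xi^k$ and there are at
  most $k+1$ rounds, they cause work $O(k\xi^k)=O(\xi^kW_\B)$ in total.

  For the first claim let $b=\lfloor\gamma(k-j)/\log n\rfloor$, where the
  constant $\gamma>0$ is so small that $\xi^bQ^c\le\xi^{(k-j)/2}$. The
  total work is $O(W_\B\sum_j\xi^{(k+j)/2})=O(\xi^kW_\B)$. Each round
  lowers $k-j$ by at least $\max\{1,\gamma(k-j)/\log n\}$, so there are
  $O(\log n\log k)$ rounds.

  For the second claim let $\lambda=\log(2n/k)$ and
  $b=\min\{k-j,\lfloor\gamma k/\lambda\rfloor\}$. There are $O(\lambda)$
  rounds, and $\log Q\le\gamma k(4+\log(1/\gamma))$. For small $\gamma$
  this gives $Q^c\le(1+\varepsilon/\xi)^k$, and summing over the rounds
  yields the work bound. \qed
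\end{proof}

\subsection{Limits of Speculation}

Both round bounds are tight for rules that hide their next branching
vertices. The proof follows the familiar pattern of revealing a random
structure layer by layer, as in~\cite{KUW88}.

\begin{theorem}\label{thm:lower}
  Fix $C\ge2$ and let $k^2\le n\le k^C$. Consider a deterministic algorithm
  that decides acceptance for all growing rules of base~$2$ and accesses
  the rule only through calls. It needs $\Omega(\log k)$ rounds if it makes
  at most $2^{Ck}$ calls, and $\Omega(\log^2k)$ rounds if it makes at most
  $2^kn^C$ calls.
\end{theorem}
\begin{proof}
  Let $M$ be the bound on the calls and assume that there are $R\le k$
  rounds. Choose disjoint blocks $V_{i,a}$ of $s=\lfloor n/2k\rfloor$
  vertices for $1\le i\le k$ and $a\in\{0,1\}$. Give each bit string $y$ of
  length $1\le i\le k$ an independent uniform label in $V_{i,y_i}$, and let
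  $P_y$ be the set of labels of the nonempty prefixes of~$y$. The rule maps
  $P_y$ to $P_{y0},P_{y1}$ if $|y|<k$ and answers ``no'' on all other sets.
  The algorithm must call every leaf, since an uncalled leaf could be
  changed to ``yes.''

  Let $j_0=0$ and
  $j_t=j_{t-1}+\lceil\log(16k^2M/2^{j_{t-1}})/\log s\rceil$. Suppose that
  $j_1,\dots,j_R<k$. Pick $z\in\{0,1\}^k$ uniformly. A call in round $t$ is
  \emph{deep} if, for each $i\le j_t+1$, its set has exactly one element in
  $V_{i,0}\cup V_{i,1}$ and this element lies in $V_{i,z_i}$. The run is
  independent of~$z$. By Markov's inequality, with probability at least
  $3/4$ every round $t$ has at most $M_t=4kM/2^{j_t+1}$ deep calls.

  Now consider a modified run in which all deep calls are answered ``no.''
  Given $z$, its calls in round $t$ are independent of the labels of the
  prefixes of $z$ of lengths $j_{t-1}+2,\dots,j_t+1$. So the probability
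  that one of the first $M_t$ deep calls of this round is a node of the
  tree is at most $M_ts^{-(j_t-j_{t-1})}\le1/(4k)$. With probability at
  least $1/2$, this happens in no round and the event of the previous
  paragraph holds. Then the two runs coincide, by induction on~$t$, and the
  leaf $P_z$ is never called. This is a contradiction.

  Hence $j_t$ reaches $k$ within $R$ steps. We have
  $\log s=\Theta(\log k)$. For $M=2^{Ck}$ each step has length
  $O(k/\log k)$. For $M=2^kn^C$ each step removes only an $O(1/\log k)$
  fraction of $k-j_t$, as long as $k-j_t\ge\log k$. Both bounds follow. \qed
\end{proof}

\section{Local Branching Rules for Vertex Cover}\label{sec:local}

Constant time thus requires knowledge of the problem. Efficient vertex
cover algorithms reduce the whole graph exhaustively and then branch on a
vertex of maximum degree. We show that it suffices for the graph to be
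reduced, and the degree to be maximum, within a ball of constant radius.

\subsection{Operations and Their Gains}

Let $\tau(G)$ be the vertex cover number of~$G$. An \emph{optimum} is a
maximum independent set. The \emph{surplus} of an independent set $Y$ is
$\sigma(Y)=|N(Y)|-|Y|$. A nonempty independent set is \emph{critical} if
none of its nonempty subsets has smaller surplus. We use three operations.
\begin{itemize}
\item \emph{Taking} a vertex deletes it, at cost $1$.
\item \emph{Dropping} an isolated vertex deletes it, at cost $0$.
\item \emph{Folding} applies to an independent set $Y$ with $\sigma(Y)=1$
  and $N(Y)$ independent. It replaces $N[Y]$ by one new vertex adjacent to
  all outside neighbors of $N[Y]$, at cost $|Y|$.
\end{itemize}
To \emph{select} an independent set $Y$ is to take $N(Y)$ and drop~$Y$.

An operation of cost $c$ with result $G'$ satisfies $\tau(G)\le c+\tau(G')$.
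For a fold, replace the new vertex by $N(Y)$ if it is in the cover, and add
$Y$ otherwise. A \emph{branch} is a nonempty sequence of operations. A
family of branches with costs $c_i$ and results $G_i$ is a \emph{valid
branching} if $\tau(G)=\min_i(c_i+\tau(G_i))$. The following exchange
arguments are standard~\cite{HN24,LNRRS14}.

\begin{lemma}\label{lem:exchange}
  Let $Y$ be a nonempty independent set.
  \begin{enumerate}
  \item If $Y$ is inclusion-minimal with $\sigma(Y)<0$, every optimum
    contains~$Y$.
  \item If $Y$ is critical, some optimum contains $Y$ or is disjoint
    from~$Y$.
  \item If $Y$ is critical and $\sigma(Y)\le1$, the following single branch,
    called \emph{reducing}~$Y$, is valid: fold $Y$ if possible, and select
    $Y$ otherwise.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $I$ be an optimum. It avoids $N(Y\cap I)$, so the independent set
  $I'=(I\setminus N(Y))\cup Y$ has size at least
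  $|I|+\sigma(Y\cap I)-\sigma(Y)$. This gives the first two claims. In the
  third, $I'$ is an optimum unless $\sigma(Y)=1$ and $N(Y)\subseteq I$. So
  selecting is valid if folding is impossible. If folding is possible, some
  optimum contains $Y$ or $N(Y)$. It yields an independent set of size
  $|I|-|Y|$ in the folded graph, which has $2|Y|$ fewer vertices. \qed
\end{proof}

We attach the following numbers to a degree~$j$, where
$\delta(j)=w(j)-w(j-1)$.
\begin{center}
  \setlength{\tabcolsep}{7pt}
  \begin{tabular}{lrrrrrrrr}
    \toprule
    $j$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & $\ge7$\\\midrule
    $u(j)$ & 0 & 70 & 140 & 210 & 78 & 15 & 0 & $-70(j-6)$\\
    $w(j)$ & 0 & 0 & 0 & 290 & 422 & 485 & 500 & $500-u(j)$\\
    $\delta(j)$ & & 0 & 0 & 290 & 132 & 63 & 15 & 70\\
    $\delta(j)-u(j)$ & & & & 80 & 54 & 48 & 15 & $\ge140$\\
    \bottomrule
  \end{tabular}
\end{center}
For a vertex $y$ we write $u(y)=u(\deg y)$, and for a vertex set or a graph
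we sum over its vertices; likewise for $w$ and~$\delta$. Note that
$u(j)+w(j)=500$ for $j\ge3$. A branch of cost $c$ from $G$ to $G'$ has
\emph{gain} $1000c-u(G)+u(G')$.

\begin{lemma}\label{lem:crude}
  Taking a vertex gains at least $580$, and every branch of cost $c$ gains
  at least $160c$. Moreover, $u(G)\le420\,\tau(G)$.
\end{lemma}
\begin{proof}
  We have $u(j)-u(j-1)\le70$, and $h(j)=u(j)+70j$ lies in $[0,420]$. So
  taking a vertex of degree $j$ lowers $u(G)$ by at most $h(j)\le420$.
  Dropping does not change $u(G)$. Folding $Y$ into a vertex $z$ lowers
  $u(G)$ by at most
  $\sum_{y\in N(Y)}h(\deg y)-h(\deg z)\le420(|Y|+1)\le840|Y|$. For the last
  claim, take a minimum cover and drop the rest. \qed
\end{proof}

Every vector $(g_i)$ in Table~\ref{tab:vectors} has
$\sum_i1.27^{-g_i/1000}<1$. From now on, fix $\xi<1.27$ so close to $1.27$
that $\sum_i\xi^{-g_i/1000}\le1$ for all of them. A branching is \emph{good}
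if it is valid and its gains satisfy this inequality. Continuing a branch
of a good branching by another good branching gives a good branching.

Two numbers \emph{cover} a pair $(a,b)$ with $a\le b$ if both are at least
$a$ and their sum is at least $a+b$. By convexity, a valid branching whose
two gains cover a pair from the table is good.

\begin{table}[t]
  \caption{Gain vectors and the sums $\sum_i1.27^{-g_i/1000}$, rounded up.}
  \label{tab:vectors}
  \centering
  \begin{tabular}{l@{\ }l@{\qquad}l@{\ }l@{\qquad}l@{\ }l}
    \toprule
    $(3030,3030)$ & .9695 & $(2264,3922)$ & .9738 & $(2486,3445)$ & .9910\\
    $(2134,3900)$ & .9942 & $(1365,5370)$ & .9987 & $(1766,4534)$ & .9941\\
    $(1175,6230)$ & .9808 & $(1234,5835)$ & .9925 & $(1450,5194)$ & .9961\\
    $(1880,5370)$ & .9152 & $(1282,5580)$ & .9996 & $(4666,4666,4666)$ & .9835\\
    $(2090,4490)$ & .9488 & $(1300,5540)$ & .9990 & $(580,8700)$ & .9956\\
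    $(2636,3214)$ & .9965 & $(1438,5205)$ & .9974 & $(1000,7000)$ & .9751\\
    $(1090,6175)$ & .9993 & $(1754,4562)$ & .9937 & & \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Local Estimates of the Gain}

Let $G$ have degree at most $14$ and fix a vertex $v$ of degree~$d$. A
vertex or set is \emph{near} if it lies within distance $\rho$ of $v$
in~$G$. Everything constructed below lies within a distance of $v$ that is
bounded independently of~$\rho$, and we choose $\rho$ larger than this
bound ($\rho=10^5$ is ample). The \emph{rank} of a vertex is twice its
degree, plus one if it has a neighbor of degree~$3$. Up to and including
Lemma~\ref{lem:cases} we assume:
\begin{description}
\item[(A1)] Every near independent set of $1$ to $150$ vertices has surplus
  at least~$2$.
\item[(A2)] No two distinct near vertices $x,y$ have $N[y]\subseteq N[x]$.
\item[(A3)] The component of $v$ has more than $100$ vertices.
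\item[(A4)] No near vertex has a higher rank than~$v$.
\end{description}
In particular, near vertices have degree between $3$ and~$d$.

An induced subgraph $H$ is \emph{safe} if no near independent set of at
most $100$ of its vertices has negative surplus in~$H$. By (A1), deleting
one or two vertices from $G$ leaves a safe graph. So does deleting $N[J]$
for a near independent set $J$ with $|J|\le50$ and $\sigma(J)=2$, because
$\sigma_G(J\cup Y)=\sigma_G(J)+\sigma_{G-N[J]}(Y)$.

Each of our branches first takes a set $X$ and drops a set $Z$, which gives
$H=G-X-Z$. It then \emph{cleans up}: while its total cost is below $50$ and
some affected vertex $x$ has degree at most~$2$, it reduces $\{x\}$. Here a
vertex is \emph{affected} if it is new or its neighborhood has changed.
Cleaning up preserves validity by Lemma~\ref{lem:exchange}, and it stays
within a bounded distance of $X\cup Z$. The \emph{value} of the branch is
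\begin{align}
  &500(|X|-|Z|)+w(G)-w(H)\label{eq:val1}\\
  &\quad=1000|X|-u(X\cup Z)
    +\textstyle\sum_{y\in V(H)}\bigl(w(\deg_Gy)-w(\deg_Hy)\bigr).
    \label{eq:val2}
\end{align}

\begin{lemma}\label{lem:value}
  No cleanup step increases $w$. If $H$ is safe and the cleanup lowers $w$
  by~$p$, the gain is at least the minimum of $8000$ and the value
  plus~$p$.
\end{lemma}
\begin{proof}
  The function $w$ is nondecreasing, and $w(j)/(j-2)$ is nonincreasing for
  $j\ge3$. Hence $w(i+j-2)\le w(i)+w(j)$ for $i,j\ge1$. No operation raises
  the degree of an old vertex, so the first claim follows.

  If the total cost reaches $50$, Lemma~\ref{lem:crude} applies. Otherwise
  all affected vertices of the result $G'$ have degree at least~$3$, as do
  all near vertices of~$G$. For a sequence of operations, let its
  \emph{deficit} be the decrease in the number of vertices minus twice its
  cost. Since $u+w=500$ in degrees at least~$3$, the gain equals the value
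  plus $p$, minus $500$ times the deficit of the cleanup. It remains to
  show that this deficit is not positive.

  Dropping has deficit $1$, taking has deficit $-1$, and folding has
  deficit~$0$. If the deficit is positive, consider a prefix of the cleanup
  with deficit~$1$. It removes at most $99$ vertices. We undo this prefix
  step by step and maintain an independent set $Y$, initially empty, such
  that $-\sigma(Y)$ is at least the deficit of the undone steps.
  \begin{itemize}
  \item When undoing a drop, add the dropped vertex to $Y$.
  \item When undoing a take, keep $Y$.
  \item Suppose that $x$ with neighbors $a,b$ was folded into $z$. If
    $z\in Y$, replace it by $a$ and~$b$. If $z\in N(Y)$, add~$x$. Otherwise
    keep~$Y$. The surplus does not change.
  \end{itemize}
  In the end $Y$ is near, has at most $99$ vertices, and has negative
  surplus in~$H$. This contradicts safety. \qed
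\end{proof}

Capping numbers at $8000$ does not affect whether they cover a pair with
entries below $8000$. We may therefore argue with values instead of gains.
Two more estimates will be used repeatedly.
\begin{description}
\item[(E1)] If $4\le d\le6$ and $H$ is safe, each edge from $X\cup Z$ to $H$
  contributes at least $\delta(d)$ to the sum in \eqref{eq:val2}. Indeed,
  its endpoint in $H$ is not isolated, we have $\delta(j)\ge\delta(d)$ for
  $3\le j\le d$, and $w(3)-w(1)\ge2\delta(d)$.
\item[(E2)] Reducing a vertex of degree $2$ whose neighbors have degree $3$
  or $4$ lowers $w$ by at least $2w(3)-w(4)=158$.
\end{description}

\paragraph*{Saturation.}
To \emph{saturate} an independent set $J$, repeat the following step while
$|N(J)|<50$ and $G-N[J]$ is not safe: add to $J$ an inclusion-minimal set
$Y$ that violates safety. By Lemma~\ref{lem:exchange}, applied to $G-N[J]$,
every optimum containing $J$ contains~$Y$. By minimality $N[Y]$ is
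connected, and by (A1) it meets $N(J)$. Also by (A1), $|N(J)|<50$ implies
$|J|<50$. So the process stays within bounded distance. If it ends with
$|N(J)|\ge50$, selecting $J$ gains at least $8000$, which is enough in all
cases below. We therefore only discuss saturated sets with $|N(J)|<50$, for
which $G-N[J]$ is safe.

\paragraph*{Confinement.}
A vertex of $N(J)$ is \emph{private} if it has exactly one neighbor in~$J$.
Start with $J=\{v\}$, and alternate saturation with the following step for
as long as it applies and $|N(J)|<50$. If a private vertex $y$ has no
neighbor outside $N[J]$, \emph{fail}; if it has exactly one, add that
neighbor to~$J$.

If every optimum contains $v$, then every optimum contains $J$ throughout
and the process does not fail. Otherwise we could exchange $y$ for its
neighbor in~$J$ and obtain an optimum that does not contain~$J$. So after a
failure, taking $v$ is a good branching with one branch. Without a failure
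we call the final $J$ the \emph{confinement} of~$v$. Then ``take $v$ or
select $J$,'' which we call \emph{the split,} is valid, and every private
vertex has at least two neighbors outside $N[J]$.

\subsection{Good Branchings Near Every Vertex}

\begin{lemma}\label{lem:cases}
  Under \textup{(A1)--(A4)} there is a good branching that involves only
  near vertices.
\end{lemma}
\begin{proof}
  \emph{Case 1: $d=3$.} All near vertices have degree~$3$. Suppose that a
  $4$-cycle $abce$ passes within distance $4$ of~$v$. By (A2) it has no
  chord, so $\{a,c\}$ and $\{b,e\}$ have surplus~$2$ and are critical. Some
  optimum contains or avoids $\{a,c\}$. If it avoids this set, we can
  exchange $b$ and $e$ for their third neighbors. So we may select
  $\{a,c\}$ or $\{b,e\}$. Each branch deletes six vertices and, by (A3),
  lowers the degree of a seventh. By \eqref{eq:val1}, both values are at
  least $1000+7\cdot290=3030$.

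  Suppose there is no such cycle, but some $a\in N[v]$ lies in a triangle.
  Let $a'$ be its neighbor outside the triangle. Some optimum contains $a$
  or $a'$, so we select one of them. Each branch deletes four vertices and
  lowers the degrees of at least four others, so both values exceed $3030$.

  Otherwise, we take or select~$v$. Selecting has value
  $1000+10\cdot290=3900$. After taking $v$, we first fold its three
  neighbors. As there are no short cycles through them, (E2) applies to
  each fold. This gives $790+3\cdot290+3\cdot158=2134$.

  \medskip\noindent\emph{Notation for $d\ge4$.} Put
  \[
    \alpha=1000-u(d)+\delta(N(v)),\qquad\beta=1000d-u(d)-u(N(v)).
  \]
  Taking $v$ has value~$\alpha$. The table of weights gives
  \begin{align*}
    d=6&:\quad\alpha\ge1090, &&\alpha+\beta\ge7090,\\
    d=5&:\quad\alpha\ge1300, &&\alpha+\beta\ge6210,\\
    d=4&:\quad\alpha=1450+158i, &&\alpha+\beta=5060+26i,
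  \end{align*}
  where $i$ is the number of neighbors of $v$ of degree~$3$. For a
  saturated $J\ni v$, let $t=|N(J)|-d$ and $r=|J|-1$, and let $f$ be the
  number of edges leaving $N[J]$. By (A3), $f\ge1$. By \eqref{eq:val2} and
  (E1), selecting $J$ has value $\beta+e$, where
  \begin{equation}\label{eq:extra}
    e\ge1000t-u(N[J]\setminus N[v])+\delta(d)f\ge790t-210r+\delta(d)f .
  \end{equation}
  For $d\ge7$ we omit the term $\delta(d)f$. From $\sigma(J)=d-1+t-r\ge2$
  we get
  \begin{equation}\label{eq:extra2}
    e\ge580t-210(d-3).
  \end{equation}
  By \eqref{eq:val1}, $\beta+e\ge1000+w(N[v])\ge2450$. To cover a pair
  whose first entry is at most $2450$, it is thus enough to bound the other
  value and the sum.

  We may assume that the confinement of $v$ exists. We may also assume that
  it has fewer than $50$ neighbors, as otherwise the gains of the split
  cover $(1090,6175)$.

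  \medskip\noindent\emph{Case 2: $d\ge7$.} Here $\alpha\ge1070+15d\ge1175$
  and, by \eqref{eq:extra2}, $\alpha+\beta+e\ge1770+805d\ge7405$. The split
  covers $(1175,6230)$.

  \medskip\noindent\emph{Case 3: $4\le d\le6$, and $v$ lies in a near
  critical set $Y$ with $2\le|Y|\le50$.} As $Y$ is critical and has positive
  surplus, $N[Y]$ is connected. Pick $x\in Y\setminus\{v\}$. Either take $v$
  and $x$, or select the saturation $J$ of~$Y$. This is valid by
  Lemma~\ref{lem:exchange}. The first value is at least $\alpha+790$. With
  \eqref{eq:extra2}, the values cover $(1880,5370)$ if $d=6$ and
  $(2090,4490)$ if $d=5$.

  Let $d=4$. By (E1), the first value is at least
  $2000-78-210+7\cdot132=2636$. If $t\ge1$, the second is at least
  $3082+370=3452$. If $t=0$, then $J=\{v,x\}$, and three neighbors of $v$
  are adjacent to~$x$. Let $y$ be the fourth. The values are at least
  $2582+\delta(y)$ and $2582+w(y)+132$, and $\delta(y)+w(y)\ge554$. In both
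  cases the values cover $(2636,3214)$.

  \medskip From now on Case~3 does not apply and $J$ is the confinement
  of~$v$. Then $\sigma(J)\ge3$, since a set of surplus $2$ would be
  critical. So $r\le t+d-4$. If $t=0$, every $x\in J\setminus\{v\}$ has
  $N(x)\subseteq N(v)$, and $\deg x\le d-2$ because $\{v,x\}$ is not
  critical. An optimum that avoids such an $x$ contains a neighbor of~$x$,
  so it also avoids~$v$. Hence the \emph{nested branching} ``take $v$ and
  $x$, or select the saturation of $\{x\}$'' is valid. For its analysis let
  $g(j)=w(j)-w(j-2)$, which equals $290,422,195,78$ for $j=3,4,5,6$.

  \medskip\noindent\emph{Case 4: $d=6$.} If $J=\{v\}$, then $f\ge12$ and
  $e\ge180$. If $t\ge1$, then $e\ge580t-420+15\ge175$. In both cases the
  split covers $(1090,6175)$. So let $t=0$ and $r\in\{1,2\}$.

  If some $x\in J\setminus\{v\}$ has degree $4$, use the nested branching.
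  Its first value is at least $1952+g(N(x))\ge2264$. Since $v$ has degree
  $2$ in $G-N[x]$, formula \eqref{eq:val1} bounds the second value from
  below by $1000+422+500+w(N(x))\ge3082$. As $g(j)+w(j)\ge578$, the sum is
  at least $6186$, so $(2264,3922)$ is covered.

  Otherwise all vertices of $J\setminus\{v\}$ have degree $3$, and we use
  the split. If $v$ has a neighbor of degree~$3$, then $\alpha\ge1365$ and
  $\alpha+\beta+e\ge7155-420$, which covers $(1365,5370)$. If it has none,
  then by (A1) and (A4) the set $N(J\setminus\{v\})$ consists of at least
  $r+2$ vertices, all of degree at most~$5$. So every neighbor of $v$ of
  degree $6$ is private and adds $30$ to \eqref{eq:extra}. Thus
  \begin{align*}
    \alpha&\ge1000+63(r+2)+15(4-r),\\
    \alpha+\beta+e&\ge7000+48(r+2)+45(4-r)-210r .
  \end{align*}
  This covers $(1234,5835)$ if $r=1$ and $(1282,5580)$ if $r=2$.

  \medskip\noindent\emph{Case 5: $d=5$.} If $J=\{v\}$, then
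  $e\ge10\cdot63=630$. If $t\ge2$, then $e\ge580t-210\ge950$. If $t=1$ and
  $J$ has no vertex of degree~$3$, then $e\ge790-2\cdot78=634$. In these
  cases the split covers $(1300,5540)$.

  If $t=1$ and some $x\in J$ has degree $3$, then $e\ge790-420+63=433$, and
  $x$ has at least two neighbors in $N(v)$. By (A4), they have degree at
  most $4$ or $v$ has a neighbor of degree~$3$. Either way $\alpha\ge1438$,
  and the split covers $(1438,5205)$.

  It remains to treat $t=0$ and $J=\{v,x\}$, where $\deg x=3$. Two vertices
  are private, so $e\ge-210+4\cdot63=42$. If $v$ has at least two neighbors
  of degree~$3$, then $\alpha\ge1754$ and $\alpha+\beta\ge6274$, and the
  split covers $(1754,4562)$. Otherwise use the nested branching. Its first
  value is at least $1901+g(N(x))\ge2486$. By (A2), $N(x)$ spans at most one
  edge, and $v$ has degree $2$ in the safe graph $G-N[x]$. So the second
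  value is at least
  \[
    1000+290+485-2\cdot63
    +\textstyle\sum_{y\in N(x)}\bigl(w(y)+63(\deg y-2)\bigr)\ge2708 .
  \]
  A vertex of $N(x)$ of degree $3$, $4$, or $5$ contributes $643$, $970$, or
  $869$ to the sum of these two bounds, and at most one has degree~$3$. The
  sum is therefore at least $3550+643+2\cdot869=5931$, which covers
  $(2486,3445)$.

  \medskip\noindent\emph{Case 6: $d=4$.} Here $r\le t$. If $J=\{v\}$, then
  $e\ge8\cdot132=1056$. If $t\ge2$, then $e\ge580t+132\ge1292$. If $t=1$,
  then $J=\{v,x\}$, and $\deg x=3$ because $J$ is not critical. Three
  vertices are then private, and $e\ge580+6\cdot132\ge1292$.

  Suppose that $v$ has a neighbor $a$ of degree $3$. We use the split. If
  $a$ has no neighbor of degree $3$ in $N(v)$, we begin the cleanup of $G-v$
  by reducing $\{a\}$, which adds $158$ by (E2). We have
  $\alpha+158\ge1766$ and $\alpha+158+\beta+e\ge6300$. If $a$ has such a
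  neighbor, then $i\ge2$. Moreover, $a$ has at most one neighbor outside
  $N[v]$, so $J\ne\{v\}$. Hence $\alpha\ge1766$ and $\alpha+\beta+e\ge6404$.
  In both cases $(1766,4534)$ is covered.

  Finally, if $i=0$, then (A4) implies that all near vertices have
  degree~$4$. If $J\ne\{v\}$, then $t\ge2$ and
  $e\ge(1000-2\cdot78)t\ge1688$. If $J=\{v\}$ and $v$ is in no triangle,
  then $e\ge12\cdot132=1584$. In both cases the split covers $(1450,5194)$.
  All our arguments also apply with a neighbor of $v$ in the role of~$v$.
  So we may assume that every $z\in N[v]$ has confinement $\{z\}$, and that
  $N(v)=\{b,c,x,y\}$ with $x$ adjacent to~$y$. An optimum that avoids $v$,
  $b$, and $c$ contains exactly one of $x$ and~$y$, which can be exchanged
  for~$v$. Hence selecting $v$, $b$, or $c$ is a valid branching. Each of
  its three values is at least $3610+1056=4666$. \qed
\end{proof}

We now drop the assumptions (A1)--(A4). Since there are only finitely many
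ranks, a vertex of locally maximum rank is never far away.

\begin{theorem}\label{thm:local}
  There is a constant $R$ with the following property. For every graph of
  degree at most $14$ and every vertex $v_0$ there is a good branching whose
  results have degree at most~$14$, which deletes and merges only vertices
  within distance $R$ of~$v_0$, and which is determined by the ball of
  radius $R$ around $v_0$ and the order of its vertices.
\end{theorem}
\begin{proof}
  Break all ties by the vertex order. Start at $v_0$, and move to a vertex
  of higher rank within distance $\rho$ for as long as there is one. After
  at most $29$ moves we reach a vertex $v$ that satisfies (A4).

  If (A1) fails, an inclusion-minimal violating set is critical, and we
  reduce it. If (A2) fails, we take~$x$; an optimum containing $x$ can use
  $y$ instead. If (A3) fails, we take a minimum cover of the component and
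  drop its other vertices. These single branches are valid, and they are
  good by Lemma~\ref{lem:crude}. If no assumption fails, we use
  Lemma~\ref{lem:cases}.

  In a result, only the boundedly many new vertices can have degree
  above~$14$. While there is such a vertex, we branch further by taking or
  selecting it. By Lemma~\ref{lem:crude}, the gains are at least $580$ and
  $15\cdot580=8700$, so the branching remains good. The construction
  inspects only a ball of constant radius. \qed
\end{proof}

\section{Constant-Time Kernel Cascades}\label{sec:kernel}

The usual linear kernel for vertex cover is tied to bipartite
matching~\cite{BT18}. We avoid it by allowing $2^{\varepsilon k}$ output
instances. The tool is the fingerprint argument of Kleitman and
Winston~\cite{KW82}: a few vertices outside the cover identify most of the
high-degree vertices inside it.

\begin{lemma}\label{lem:finger}
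  Let $A\subseteq V(G)$ and $D\ge1$. For $T\subseteq A$ let
  \[
    X_T=N(T)\cup\{y\in A:|N(y)\setminus N(T)|\ge D\}.
  \]
  Every vertex of $A\setminus X_T$ has degree below $D$ in $G-X_T$. Every
  vertex cover $C$ with $|C|\le k$ contains $X_T$ for some $T$ with
  $|T|\le k/D$.
\end{lemma}
\begin{proof}
  The first claim is immediate. For the second, start with $T=\emptyset$
  and add vertices $y\in A\setminus C$ with $|N(y)\setminus N(T)|\ge D$ for
  as long as possible. Each one enlarges $N(T)\subseteq C$ by at least $D$
  vertices. At the end, $X_T\subseteq C$. \qed
\end{proof}

A \emph{fingerprint step} replaces an instance $(G,h)$ with $h\le k$ by the
instances $(G-X_T,h-|X_T|)$, one for each code of a set $T\subseteq A$ with
$|T|\le k/D$, and removes isolated vertices. The old instance is positive
exactly if some new one is. To reach constant degree cheaply, we need a set
$A$ of size $O(k)$.

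\begin{theorem}\label{thm:kernel}
  For every $\varepsilon>0$ there is a constant $D$ such that, in constant
  time and with work $O(n+m+2^{2\varepsilon k})$, one can either decide
  $(G,k)$ or map it to at most $2^{\varepsilon k}$ instances $(G_i,k_i)$.
  Each has $k_i\le k$, at most $Dk$ vertices, and degree at most~$D$, and
  $(G,k)$ is positive exactly if one of them is.
\end{theorem}
\begin{proof}
  We begin with Buss's kernel~\cite{BG93}. Mark the vertices of degree more
  than~$k$, which every solution contains, and the edges they do not cover.
  In a positive instance there are at most $k$ such vertices and $k^2$ such
  edges. By Fact~\ref{fact:compact} we can reject or move both to arrays of
  length $k^{O(1)}$. Rename each vertex by its first occurrence there,
  comparing all pairs of entries. Counting and renumbering are now light,
  so we reject or obtain an equivalent instance with at most $2k^2$
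  vertices. If $k$ is below a suitable constant, we solve it directly.
  Otherwise we apply three fingerprint steps, each with codes of at most
  $\varepsilon k/3$ bits.

  In the first, $A$ is the set of all vertices and the threshold is a power
  of two $D_1=\Theta(\log^2k)$. The codes have $O(k/\log k)$ bits.
  Afterwards all degrees are below~$D_1$.

  For the second step we compute a small vertex cover by the well-known
  doubling algorithm (see~\cite{Fis20}). Give each edge weight $1/D_1$. In
  each of $\log D_1$ rounds, first freeze the vertices whose incident
  weight is at least $1/2$, and then double the weight of each edge without
  a frozen endpoint. The weights always form a fractional matching, and in
  the end the set $A$ of frozen vertices covers all edges. So $|A|\le4\tau$,
  and we discard the instance if $|A|>4k$. This computation is light since
  $D_1^{\log D_1}=k^{o(1)}$. We use this $A$ and a constant threshold $D_2$
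  with $\log(32D_2)/D_2\le\varepsilon/3$. At most $4D_2k$ edges and $8D_2k$
  vertices remain.

  In the third step, $A$ is again the set of all vertices, and the
  threshold is a constant $D_3$ with
  $\log(64D_2D_3)/D_3\le\varepsilon/3$. Let $D=\max\{8D_2,D_3\}$.

  Each final instance is a light function of the kernel and three codes. By
  Lemma~\ref{lem:light}, all of them can be computed in constant time with
  work $2^{\varepsilon k+o(k)}$. \qed
\end{proof}

\section{Work-Efficient Vertex Cover in Constant Time}\label{sec:main}

We now branch simultaneously at many distant places, as the shallow search
trees of~\cite{BST19} do. Theorem~\ref{thm:local} guarantees that there are
always enough places. The last $\varepsilon k$ vertices are left to brute
force, so that a constant number of levels suffices.

\begin{theorem}\label{thm:main}
  Given the adjacency arrays and degrees of a graph, a deterministic
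  \textsc{crcw-pram} can decide $p$-\textsc{vertex-cover} in time $O(1)$
  with work $O(n+m+1.27^k)$.
\end{theorem}
\begin{proof}
  Choose $\varepsilon>0$ with
  $(2^{2\varepsilon}\xi)^{1+\varepsilon}<1.27$ and apply
  Theorem~\ref{thm:kernel}. We may assume that $k$ is large. We maintain a
  list of instances $(H,h)$ that contains a positive instance exactly if
  the input is positive. Each instance has a \emph{potential} $\Phi$, which
  is nonnegative for positive instances, and we keep the invariant
  \begin{equation}\label{eq:inv}
    \textstyle\sum\xi^{\Phi}\le2^{\varepsilon k}\xi^k,
  \end{equation}
  where the sum ranges over the list.

  In a \emph{stage,} each instance is replaced by the results of a
  branching, with $h$ lowered by the respective cost. Each result is named
  by one string of at most $\varepsilon k$ bits and is a light function of
  the instance and this string. We discard unused strings and results with
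  $\Phi<0$, and we compact the list. By \eqref{eq:inv}, at most
  $2^{\varepsilon k}\xi^k$ instances survive. By Lemma~\ref{lem:light} and
  Fact~\ref{fact:compact}, a stage therefore takes constant time and work
  $(2^{2\varepsilon}\xi)^{(1+\varepsilon)k}\,2^{o(k)}=O(1.27^k)$. It remains
  to describe a constant number of stages.

  \emph{Lowering the degree to $6$.} In this phase $\Phi=h$, so
  \eqref{eq:inv} holds initially. By Fact~\ref{fact:color}, we can partition
  the $O(k)$ vertices of an instance into $O(1)$ groups, each consisting of
  at most $\varepsilon k$ vertices with pairwise disjoint closed
  neighborhoods. We store the partition with the instance and spend one
  stage on each group. For each vertex of the group that is still present
  and has degree at least~$7$, one bit says whether it is taken or selected.
  These choices do not interfere with one another, and
  $\xi^{-1}+\xi^{-7}\le1$. So \eqref{eq:inv} is preserved, and at the end
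  all degrees are at most~$6$.

  \emph{Lowering the size to $\varepsilon k$.} From now on
  $\Phi=h-u(H)/1000$. The switch preserves \eqref{eq:inv}, because
  $u(H)\ge0$ for graphs of degree at most~$6$. By Lemma~\ref{lem:crude},
  positive instances have $\Phi\ge0$. Good branchings preserve
  \eqref{eq:inv} by definition.

  There are finitely many ordered balls of radius $R$ and degree at
  most~$14$. So the branchings of Theorem~\ref{thm:local} can be read from a
  finite table, and each has at most $2^c$ branches for some constant~$c$.
  Let $H$ have more than $\varepsilon k$ vertices. Color it by
  Fact~\ref{fact:color} with $\ell=2R+1$, using $\chi=O(1)$ colors. From a
  largest color class choose $\lfloor\varepsilon k/(c\chi)\rfloor$
  vertices. In one stage we apply the branchings at all of these vertices,
  in all combinations.

  The branching at one chosen vertex leaves the balls around the others
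  unchanged. Applying them simultaneously is thus the same as applying them
  one after another. Hence the combined branching is good, and its results
  have degree at most~$14$. Each result is named by at most $\varepsilon k$
  bits and is a light function of $H$ and its name. Every operation lowers
  the number of vertices, so each result has $\Omega(k)$ fewer vertices
  than~$H$. After $O(1)$ stages, all instances have at most $\varepsilon k$
  vertices.

  \emph{Brute force.} Finally, within the same bounds, we test for each
  instance $(H,h)$ and each subset of its vertices whether it is a vertex
  cover of size at most~$h$. A concurrent write combines the answers. \qed
\end{proof}

\section{Conclusion and Outlook}

Search trees that grow a partial solution can be evaluated in
polylogarithmically many rounds within the sequential work bound, whether
or not their branching structures can be packed. For vertex cover, a local
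analysis gives constant time with a smaller base than any in the trade-off
of~\cite{BST19}.

We have not matched the best sequential work. It would be interesting to
know whether the algorithm of~\cite{HN24} can be made local in the sense of
Theorem~\ref{thm:local}. In view of the announced subexponential algorithms
for 3-\textsc{sat}, the larger question is whether polylogarithmic time is
compatible with work $2^{o(k)}+n^{O(1)}$.

\end{document}
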